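# The Exact Spectral Gap Threshold for Langevin Dynamics in Mixed Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badiei Khuzani (2026) proved exponential lower bounds on the low-temperature Langevin relaxation time of even mixed spherical spin glasses, under a separation assumption on the landscape thresholds. We determine how far such bounds can be extended. For every finite mixture $\xi$ without external field we give an explicit inverse temperature $\beta_*(\xi)$ with the following properties, which hold with probability tending to one. For fixed $\beta<\beta_*(\xi)$, the spectral gap and the log-Sobolev constant are bounded below independently of the dimension. For fixed $\beta>\beta_*(\xi)$, the gap is exponentially small, provided $\xi$ is not purely quadratic. The threshold is defined by the largest Hessian shift among critical points, with no constraint on their energy. In the pure $p$-spin model it is the Barrat–Burioni–Mézard point, and the first statement answers a question of Ben Arous and Jagannath.

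## 1. Introduction

The Langevin dynamics of a spherical spin glass relaxes in bounded time at very high temperature. At low temperature it can need a time exponential in the dimension $N$. Badiei Khuzani (2026) bounds this exponent from below using the deepest wells and the index-one saddles above them. His fixed-temperature theorems need three hypotheses:

- the mixture is even, with degrees at least four;
- the landscape thresholds satisfy $E_0>E_1>E_2$;
- the free energy exceeds $\beta E_1$.

He leaves odd mixtures open, and suggests that the failure of the second hypothesis marks a phase boundary.

We ask for the largest set of pairs $(\xi,\beta)$ on which a bound of this kind can hold. The answer comes from a feature that his paper emphasizes. At a critical point of a mixed model, the Hessian is a GOE matrix shifted by the radial derivative, and the energy does not determine this shift. We select wells by the shift alone and leave their energy free. The wells of largest shift create a bottleneck below an explicit temperature. Above that temperature the relaxation time is bounded.

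**Contributions.**

- The main result is a dimension-free log-Sobolev inequality for every finite mixture without external field and every $\beta<\beta_*(\xi)$ (Theorem 2). In this range no lower bound on the relaxation time can diverge with $N$.
- For every such mixture that is not purely quadratic, and every $\beta>\beta_*(\xi)$, we prove an explicit exponential lower bound (Theorem 3). For even mixtures it also holds among even observables.
- For the pure model with $p\ge3$, the gap is bounded below at all temperatures above $T_{\rm BBM}$ (Corollary 4). This answers Question 4 of Ben Arous and Jagannath (2024), in the numbering of the arXiv version.

### 1.1 Related work

**Spectral gaps.** Gheissari and Jagannath (2019) proved a log-Sobolev inequality at sufficiently high temperature and an exponentially small gap at low temperature. Ben Arous and Jagannath (2018) derived slow relaxation from barriers in the overlap distribution. For pure models with $p\ge4$, Ben Arous and Jagannath (2024) proved slow relaxation below the temperature of Barrat, Burioni and Mézard (1996). Theorem 3 extends their bottleneck to mixtures, by a band computation of the kind used by Franz and Parisi (1995) and Subag (2017). Sellke (2025) used stable local optima to prove slow mixing in the SK model.

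**Sampling and localization.** We use the stochastic localization of Eldan (2013), which El Alaoui, Montanari and Sellke (2022) combined with the Thouless–Anderson–Palmer (TAP) equations. Under the condition $\beta^2(1-q)^2\xi''(q)<1$, Huang, Montanari and Pham (2024) constructed a sampler for spherical models. They also proved local concavity of the TAP free energy along localization, and Proposition 8 is a version of that fact. Under the same condition, Huang, Mohanty, Rajaraman and Wu (2025) proved a weak Poincaré inequality. Its error term permits traps of small mass, so it does not bound the gap. To our knowledge, no previous result gives a dimension-free gap up to the true threshold for a non-quadratic spherical model.

**Landscape complexity and limiting dynamics.** Our complexity function comes from Auffinger, Ben Arous and Černý (2013) and Auffinger and Ben Arous (2013). Belius and Schmidt (2022) discovered that the second moment method succeeds for all mixtures when only the radial derivative is prescribed. Lemma 12 is a smoothed form of their theorem, and we include a proof. Uniform control of Hessians follows Subag (2021), and the exclusion of approximate critical points follows an idea of Huang and Sellke (2023).

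Section 4 recovers the equilibrium equations of Crisanti, Horner and Sommers (1993); see Ben Arous, Dembo and Guionnet (2006) for the rigorous limiting dynamics. Their links with semicircular families and with TAP states appear in Guionnet and Mazza (2005) and Biroli (1999). Measures of small Fisher information are the locally stationary distributions of Liu et al. (2024).

## 2. Notation and landscape preliminaries

### 2.1 The model

We write $x\cdot x'$ and $\|x\|$ for the Euclidean product and norm, and put
$$\langle x,x'\rangle=\frac{x\cdot x'}N,\qquad |x|=\frac{\|x\|}{\sqrt N},\qquad \operatorname{tr}=\frac1N\operatorname{Tr},\qquad S_N=\{|x|=1\}.$$
Matrices carry the operator norm. The Euclidean and spherical gradients are $\nabla$ and $\nabla_S$, and $D$ is the Fréchet derivative.

A *mixture* is a nonzero polynomial $\xi(x)=\sum_{p\ge2}\gamma_p^2x^p$. Its Hamiltonian is
$$H_N(x)=\sum_p\gamma_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}J^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},$$
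with independent standard Gaussian couplings. For $\beta>0$ put $H=-\beta H_N$ and $\zeta=\beta^2\xi$, so that $\mathbb E H(x)H(x')=N\zeta(\langle x,x'\rangle)$.

The Gibbs measure $\pi$ on $S_N$ has density proportional to $e^H$. Its Dirichlet form is $\mathcal E(f)=\pi(\|\nabla_Sf\|^2)$. The spectral gap and the log-Sobolev constant are
$$\gamma_{N,\beta}=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}\ \ge\ \alpha_{N,\beta}=\inf_f\frac{2\mathcal E(f)}{\operatorname{Ent}_\pi f^2}.$$

For a probability measure $\nu$ on $S_N$, let $m(\nu)$ be its barycenter and $\nu_y\propto e^{y\cdot x}\nu$ its tilt by $y\in\mathbb R^N$. The relative Fisher information is $I(\nu|\pi)=\nu(\|\nabla_S\log\frac{d\nu}{d\pi}\|^2)$. The quadratic Wasserstein distance for $\|\cdot\|$ is $\mathcal W$. Measures called $\nu$ or $\rho$ have smooth positive densities.

### 2.2 The threshold functional

For $q\in(0,1)$ put
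$$\kappa(q)=\frac{q\xi''(q)}{\xi'(q)},\qquad z(q)=(1-q)^2\zeta''(q).\tag{2.1}$$
Then $\kappa(q)\ge1$, strictly unless $\xi$ is quadratic. For $\kappa\ge1$ and $0<z\le1$ define
$$\Sigma(\kappa,z)=\frac12\log\frac\kappa z-\frac{(1+z)(\kappa-z)}{2z(1+\kappa)}.\tag{2.2}$$
We have
$$\partial_z\Sigma=\frac{(1-z)(\kappa-z)}{2z^2(1+\kappa)},\qquad \Sigma(\kappa,0+)=-\infty,\qquad\Sigma(\kappa,1)=\frac12\log\kappa-\frac{\kappa-1}{\kappa+1}\ge0 .$$
So $\Sigma(\kappa,\cdot)$ has a unique zero $z_*(\kappa)\in(0,1]$, and $z_*(\kappa)<1$ when $\kappa>1$. The threshold is defined by
$$\beta_*(\xi)^2=\inf_{0<q<1}\frac{z_*(\kappa(q))}{(1-q)^2\,\xi''(q)}\in(0,\infty).\tag{2.3}$$

The TAP equation in an external field $y$ is $Y(m)=y$, where, for $|m|<1$,
$$Y(m)=\mu(|m|^2)\,m-\nabla H(m),\qquad \mu(q)=\frac1{1-q}+(1-q)\zeta''(q).\tag{2.4}$$
The matrix $Q(m)=DY(m)$ is symmetric. It differs from $\mu(|m|^2)\,\mathrm{Id}-\nabla^2H(m)$ by rank at most one.

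### 2.3 Derivative scale and typical disorder

Consider a family of smooth maps with scalar, vector or matrix values, indexed by $N$ and the disorder. We call it *regular* if each derivative of order $k\ge0$ is bounded on each ball, uniformly in the index. Here all vectors are measured in $|\cdot|$. Regularity is preserved by products, composition, $D$, $\operatorname{tr}$ and $f\mapsto N\nabla f$. It is also preserved by $\Delta=\sum_iD^2[e_i,e_i]$, because $|e_i|^2=1/N$.

**Proposition 1 (Typical disorder).** *Let $\beta<\beta_*(\xi)$. There are events $\mathcal G_N$ with $\mathbb P(\mathcal G_N)\to1$ on which the following hold uniformly.*

*(G1) $H/N$ is regular.*

*(G2) For each $n\ge0$ and $K$, uniformly in $|x_0|,\dots,|x_n|\le K$, the matrices $A_i=\nabla^2H(x_i)$ satisfy*
$$\operatorname{tr}(A_0\cdots A_n)=\sum_{k=1}^n\zeta''(\langle x_0,x_k\rangle)\operatorname{tr}(A_1\cdots A_{k-1})\operatorname{tr}(A_{k+1}\cdots A_n)+o(1).$$

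*(G3) $\|\nabla^2H(0)\|\le2\sqrt{\zeta''(0)}+o(1)$.*

*(G4) For $0<q_1<q_2<1$ there is $\eta>0$ such that, for large $N$, $|Y(m)|>\eta$ whenever $q_1\le|m|^2\le q_2$.*

The proof is in Appendix A. For $\beta<\beta_*$ we have $z(q)\le(\beta/\beta_*)^2$ for all $q$. Put $c_0=(1-\beta/\beta_*)^2$. By (G1) and (G2), the spectral measure of $Q(m)$ is asymptotic to the semicircle law $\mathsf s_q$ with mean $\mu(q)$ and variance $\zeta''(q)$. This holds uniformly for $q=|m|^2$ bounded away from one. The standard semicircle formulas give
$$\operatorname{supp}\mathsf s_q\subset\Big[\frac{c_0}{1-q},\infty\Big),\qquad\int\frac{d\mathsf s_q}{x}=1-q,\qquad\int\log x\,d\mathsf s_q=\frac{z(q)}2-\log(1-q).\tag{2.5}$$

## 3. Main results

**Theorem 2 (Dimension-free relaxation).** *For every mixture $\xi$ and every $\beta<\beta_*(\xi)$ there is $c=c(\xi,\beta)>0$ such that*
$$\mathbb P\big(\gamma_{N,\beta}\ge\alpha_{N,\beta}\ge c\big)\longrightarrow1 .$$

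For the converse, put $\mu_*(q)=\sqrt{\zeta''(q)}\,(z_*^{1/2}+z_*^{-1/2})$ with $z_*=z_*(\kappa(q))$, and
$$\phi_q(\theta)=\frac12\log\Big(1-\frac{\theta^2}q\Big)+\frac{\mu_*(q)\,\theta\zeta'(\theta)}{\zeta'(q)+q\zeta''(q)}+\frac12\Big[\zeta(1)-\zeta\Big(\frac{\theta^2}q\Big)-\Big(1-\frac{\theta^2}q\Big)\frac{\zeta'(\theta)^2}{\zeta'(q)}\Big].$$
Let $\mathcal B_\xi(\beta)$ be the supremum of $\phi_q(q)-\phi_q(\theta)$ over all $0<\theta<q<1$ such that $z(\cdot)\le1$ on $[q,1)$.

**Theorem 3 (Exponential relaxation time).** *Let $\xi$ be a mixture that is not purely quadratic, and let $\beta>\beta_*(\xi)$. Then $\mathcal B_\xi(\beta)>0$, and for every $b<\mathcal B_\xi(\beta)$,*
$$\mathbb P\big(\gamma_{N,\beta}\le e^{-bN}\big)\longrightarrow1 .$$
*If $\xi$ is even, the same holds for the gap restricted to even functions.*

**Corollary 4 (Pure spherical $p$-spin model).** *For $\xi(x)=x^p$ with $p\ge3$,*
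$$\beta_*^2=\frac{p\,z_*(p-1)}{4(p-1)}\Big(\frac p{p-2}\Big)^{p-2}=T_{\rm BBM}^{-2}.$$
*At every fixed temperature above $T_{\rm BBM}$, the gap is bounded below with probability tending to one.*

*Proof.* Here $\kappa\equiv p-1$, and the infimum (2.3) is attained at $q=1-2/p$. Put $E_\infty=2\sqrt{(p-1)/p}$. The function $\Sigma(p-1,z)$ is the complexity of Auffinger, Ben Arous and Černý (2013) at energy $-\frac12E_\infty(z^{1/2}+z^{-1/2})$. That complexity vanishes at the ground state $-E_0$, so
$$z_*^{1/2}=\big(E_0-\sqrt{E_0^2-E_\infty^2}\big)/E_\infty .$$
Ben Arous and Jagannath (2024, eq. (2.5)) define $1/T_{\rm BBM}$ as the least $\beta$ at which $z(q)^{1/2}$ takes this value for some $q$. ∎

**Remark 5 (Scope).** The theorems do not cover $\beta=\beta_*$, external fields, or the quadratic model at $\beta>\beta_*$. We do not claim that $\mathcal B_\xi(\beta)$ is the true exponent.

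### 3.1 Reading the theorems

**Which wells matter.** Consider the points of the sphere $|m|^2=q$ at which $\nabla H(m)=\mu m$. The largest shift $\mu$ with nonnegative complexity is $\mu_*(q)$. Thermal fluctuations push a state of self-overlap $q$ toward the origin with strength $\mu(q)$. When $\mu_*(q)>\mu(q)$, the stiffest wells resist this push and trap the dynamics.

**Two examples.** For $\xi=x^4$, numerical evaluation gives $\beta_*\approx0.884$. The free energy is at most $\beta^2/2$, so the condition of Badiei Khuzani (2026) requires at least $\beta>2E_1\approx3.57$.

For $\xi=\frac12x^2+\varepsilon x^4$ with $0<\varepsilon\le\frac13$, we have $\beta_*=1$ exactly. Indeed, $\Sigma(\kappa,1/\kappa)\le0$ gives $z_*(\kappa(q))\ge1/\kappa(q)\ge1/\xi''(q)$. Since $(1-q)\xi''(q)\le1$, the ratio in (2.3) is at least one, and it tends to one as $q\to0$. For small $\varepsilon$ this model has full replica symmetry breaking at low temperature (Talagrand, 2006). So the boundary of slow relaxation is not the boundary of the one-step phase.

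**Plan of the proof of Theorem 2.** Section 4 shows that every measure of Fisher information $o(N)$ is described by TAP solutions. In zero field the only solution is the origin. Section 5 follows this solution along stochastic localization and concludes that the measure is within distance $o(\sqrt N)$ of $\pi$. Section 6 then bounds this distance by a small multiple of itself plus a Fisher information term.

In Sections 4–6, $\beta<\beta_*$, the disorder is fixed in $\mathcal G_N$, and $N$ is large. Constants and $o(1)$ terms are uniform over $\mathcal G_N$ and over the measures $\nu,\rho$. The symbols $\mathbf P,\mathbf E$ refer to a standard Brownian motion $B$ in $\mathbb R^N$.

## 4. Local equilibrium and the TAP equation

Fix a smooth cutoff $\chi_0$ equal to one on $[0,2]$ and zero on $[3,\infty)$. Put
$$\lambda(x,y)=1+\langle x,\nabla H(x)+y\rangle,\qquad b(x,y)=\chi_0(|x|^2)\big(\nabla H(x)+y-\lambda x\big),\qquad\mathcal L=\Delta+b\cdot\nabla .$$
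Derivatives act on $x$, while regularity refers to $(x,y)$ jointly. On $S_N$, the Langevin generator $L_y$ of $\pi_y$ satisfies
$$L_yf=\mathcal Lf+N^{-1}\big(Df[x]-D^2f[x,x]\big).\tag{4.1}$$

Let $dX_u=b(X_u,y)\,du+\sqrt2\,dB_u$ with $X_0=x$, and let $\mathcal P_u$ be its semigroup. Define $J(u,v)$ by $\partial_uJ=Db(X_u,y)J$ and $J(v,v)=\mathrm{Id}$. Put
$$V_u(x,y)=\mathbf EX_u,\qquad\text{so that}\qquad\partial_uV_u=\mathcal LV_u,\quad DV_u=\mathbf EJ(u,0).$$
The noise is additive, so Grönwall's inequality bounds all derivatives of $X_u$ in $(x,y)$ deterministically. Hence $V_u$ is regular, uniformly on bounded time intervals.

For a vector field $U$ put $\mathsf dU=\operatorname{tr}DU+\langle b,U\rangle$. Since $\mathcal Lf=\mathsf d(N\nabla f)$, direct differentiation gives, for a function $f$ and a vector field $W$,
$$\mathcal P_uf-f=\mathsf d\Big(N\nabla\int_0^u\mathcal P_vf\,dv\Big),\tag{4.2}$$
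$$\partial_u\langle W,V_u\rangle+\operatorname{tr}(DW^{\top}DV_u)=\mathsf d(DV_u^{\top}W).\tag{4.3}$$

**Lemma 6 (Divergences are small).** *Let $U$ be regular, $|y|\le K$, $\eta>0$ and $I=I(\rho|\pi_y)$. Then*
$$|\rho(\mathsf dU)|\le C\big(\sqrt{I/N}+N^{-1}\big),\qquad\rho(|\mathsf dU|>\eta)\le C\big(I/N+N^{-2}\big),\qquad\pi_y(|\mathsf dU|>\eta)\le e^{-cN}.$$

*Proof.* Let $F=\mathsf dU+N^{-1}(\langle x,U\rangle-\langle x,DU\,x\rangle)$. Then $NF$ is the $\pi_y$-divergence of the tangential part of $U$. Hence
$$N\rho(F\varphi)=-\rho(U\cdot\nabla_S\varphi)-\rho\Big(\varphi\,U\cdot\nabla_S\log\frac{d\rho}{d\pi_y}\Big).$$
By regularity, $|U|$, $F$ and $U\cdot\nabla_SF$ are bounded. Taking $\varphi=1$ gives the first bound. Taking $\varphi=F^3$ gives $\rho(F^4)\le C(N^{-1}+\sqrt{I/N})\,\rho(F^4)^{1/2}$, and hence the second. Taking $\rho=\pi_y$ and $\varphi=e^{\theta F}$ gives $|\partial_\theta\log\pi_y(e^{\theta F})|\le C|\theta|/N$, and hence the third. ∎

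Applying the first bound to (4.3) with constant $W$ gives
$$|\rho(V_s)-m(\rho)|\le C_s\big(\sqrt{I/N}+N^{-1}\big).\tag{4.4}$$

The next statement is deterministic and pointwise.

**Proposition 7 (TAP equation).** *Fix $K$. There are $q_K<1$, $s_K<\infty$ and a function $\omega(s)$ tending to zero as $s\to\infty$, with the following property. For all integers $s'\ge s\ge s_K$ there are $\eta>0$ and finitely many regular fields $U_i$ such that, whenever $x\in S_N$, $|y|\le K$ and $\max_i|\mathsf dU_i(x,y)|\le\eta$,*
$$|V_s|^2\le q_K,\qquad|Y(V_s)-y|\le\omega(s),\qquad|V_{s'}-V_s|\le\omega(s).\tag{4.5}$$

*Proof.* For a field $Z$ and a time $s$, write
$$x_\theta=V_s+\theta(x-V_s),\qquad\widetilde Z=\int_0^1\nabla^2H(x_\theta)Z\,d\theta.$$
We use (4.2) for $f\in\{\lambda,\langle x,V_v\rangle,\operatorname{tr}DV_v\}$. We use (4.3) for $W\in\{V_v,Z,\widetilde Z\}$, where $Z\in\{V_s,\nabla H(V_s)+y\}$. Enumerate as $U_1,U_2,\dots$ these $Z$ and the fields on the right sides of (4.2) and (4.3), with all times rational.

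Call a sequence $(N,H,x,y)$ with $N\to\infty$ *balanced* if $\mathsf dU_i(x,y)\to0$ for every $i$. If the proposition failed, a diagonal choice would give a balanced sequence violating (4.5). So it suffices to prove (4.5) eventually along a subsequence of any balanced sequence. Along such a sequence the left sides of (4.2) and (4.3) tend to zero. They do so locally uniformly in the times, since they are equi-Lipschitz in them.

*Step 1: correlation and response.* Pass to a subsequence along which $\lambda(x,y)\to\lambda$, and $\langle x,V_u\rangle\to\mathsf c(u)$ and $\operatorname{tr}DV_u\to\mathsf r(u)$ locally uniformly. By (4.2) and the Markov property, the following limits hold for the expectations, for $u\ge v$:
$$\lambda(X_u,y)\to\lambda,\qquad\langle X_u,X_v\rangle\to\mathsf c(u-v),\qquad\operatorname{tr}J(u,v)\to\mathsf r(u-v).\tag{4.6}$$
A Cameron–Martin shift of norm one moves $X$ by $O(N^{-1/2})$ in $|\cdot|$. By the Gaussian Poincaré inequality, these variables have variance $O(1/N)$. So does $\langle w,X_u\rangle$ for bounded deterministic $w$. Hence (4.6) holds in probability, and locally uniformly by equicontinuity. In particular $|X_u|\to1$, so the cutoff is inactive with probability tending to one.

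Identity (4.3) with $W=V_0=x$ gives $\mathsf c'=-\mathsf r$. With $W=V_v$, the trace in (4.3) is symmetric in $(u,v)$, so $(\partial_u-\partial_v)\langle V_u,V_v\rangle\to0$. Therefore
$$\langle V_u,V_v\rangle\to\mathsf c(u+v),\qquad\operatorname{tr}(DV_v^\top DV_u)\to\mathsf r(u+v).\tag{4.7}$$
It follows that $\mathsf c,\mathsf r\ge0$ and $2\mathsf r(u+v)\le\mathsf r(2u)+\mathsf r(2v)$. So $\mathsf r$ is convex and integrable, and it decreases from $1$ to $0$. The function $\mathsf c$ decreases from $1$ to a limit $q\in[0,1)$.

*Step 2: the closed equation.* Where the cutoff is inactive, $Db$ equals $\nabla^2H-\lambda\,\mathrm{Id}$ plus a bounded matrix of rank one. The Dyson series of $J$ converges uniformly in operator norm, and the rank-one terms contribute $O(1/N)$ to normalized traces. Without them the series is
$$e^{-\int_v^u\lambda(X_{u'},y)\,du'}\sum_{n\ge0}\int_{u>u_1>\dots>u_n>v}\nabla^2H(X_{u_1})\cdots\nabla^2H(X_{u_n}).$$
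Apply (G2) to each term and sum. Uniformly over bounded $w$ and over paths with $|X|^2\le2$,
$$\operatorname{tr}\big(\nabla^2H(w)J(u,0)\big)=\int_0^u\zeta''(\langle w,X_v\rangle)\operatorname{tr}J(u,v)\operatorname{tr}J(v,0)\,dv+o(1).\tag{4.8}$$
The error is a polynomial of bounded degree in $w$, so (4.8) may be differentiated in $w$.

Taking $w=X_u$ in (4.8) and using (4.6) gives
$$\mathsf c'=-\mathsf r,\qquad\mathsf r'(u)=-\lambda\mathsf r(u)+\int_0^u\zeta''(\mathsf c(v))\,\mathsf r(v)\,\mathsf r(u-v)\,dv.\tag{4.9}$$
Integrating over $[0,\infty)$ yields
$$\lambda=\frac1{1-q}+\zeta'(1)-\zeta'(q).\tag{4.10}$$
By (G1), $|\lambda|\le C_K$, and so $q\le1-1/C_K$.

*Step 3: uniform approach to the limit.* Consider all solutions $(\lambda,\mathsf c,\mathsf r)$ of (4.9) with $|\lambda|\le C_K$, in which $\mathsf c$ and $\mathsf r$ are nonnegative, nonincreasing and start at one. They form a compact set for local uniform convergence, and each satisfies (4.10). Because $z(\cdot)<1$, the right side of (4.10) is strictly increasing in $q$. So $q$ is a continuous function on this compact set. By Dini's theorem,
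$$\varepsilon(s):=\sup\big(\mathsf c(s/2)-q\big)\longrightarrow0\qquad(s\to\infty),$$
where the supremum is over these solutions.

By (4.7), $\lim|V_s|^2\in[q,q+\varepsilon(s)]$ and $\lim|V_{s'}-V_s|^2\le2\varepsilon(s)$. This gives the first and third claims, with $q_K=1-1/(2C_K)$. We also have $s\,\mathsf r(2s)\le\mathsf c(s)-\mathsf c(2s)\le\varepsilon(s)$.

*Step 4: the Onsager term.* Let $m=V_s$ with $s\ge1$, and let $Z=\nabla H(m)+y-\mu(q)m$. By linearity, the balanced identities apply to $Z$ and $\widetilde Z$. Write $\approx$ for equality up to $C\sqrt{\varepsilon(s)}+o(1)$, with $C$ independent of $s$.

By (4.7) and Cauchy–Schwarz, for any matrix $A$ of bounded norm,
$$\int_0^s\big|\operatorname{tr}\big((A\,Dm)^\top DV_u\big)\big|\,du\le C\sqrt{\mathsf r(2s)}\int_0^s\sqrt{\mathsf r(2u)}\,du+o(1)\approx0.\tag{4.11}$$
The matrix $DZ$ has the form $A\,Dm$. So (4.3) gives $\langle Z,V_v\rangle\approx\langle Z,m\rangle$ for $0\le v\le s$. Moreover $\mathsf dZ\to0$ and $\operatorname{tr}DZ\approx0$, so $\langle b,Z\rangle\approx0$. Together these give
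$$\langle Z,\nabla H(x)+y\rangle\approx\lambda\langle Z,m\rangle.\tag{4.12}$$

Next, $\langle Z,\nabla H(x)-\nabla H(m)\rangle=\langle\widetilde Z,V_0-V_s\rangle$. Up to a term of the form $A\,Dm$, the matrix $D\widetilde Z$ equals $\int_0^1\theta\,\nabla^3H(x_\theta)[Z]\,d\theta$. Use (4.3), (4.11), and the derivative of (4.8) at $w=x_\theta$ in the direction $Z$. Since $\langle x_\theta,X_v\rangle\to(1-\theta)\mathsf c(s+v)+\theta\mathsf c(v)$, we obtain
$$\langle Z,\nabla H(x)-\nabla H(m)\rangle\approx\langle Z,m\rangle\int_0^s\!\!\int_0^u\mathsf r(u-v)\mathsf r(v)\int_0^1\theta\,\zeta'''\big(q+\theta(\mathsf c(v)-q)\big)\,d\theta\,dv\,du.$$
Extending the outer integral to infinity costs $O(\varepsilon(s))$. The triple integral then equals
$$(1-q)\int_0^1\big[\zeta''(q+\theta(1-q))-\zeta''(q)\big]d\theta=\zeta'(1)-\zeta'(q)-(1-q)\zeta''(q)=\lambda-\mu(q).$$
Subtracting from (4.12) gives $\langle Z,\nabla H(m)+y\rangle\approx\mu(q)\langle Z,m\rangle$, that is, $|Z|^2\approx0$. Since $|m|^2=q+O(\varepsilon(s))+o(1)$, the second claim follows. We may take $\omega(s)=C\varepsilon(s)^{1/4}+1/s$. ∎

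## 5. The TAP branch along stochastic localization

### 5.1 The branch stays stable

We have $Y(0)=0$, and $Q(0)\succeq c_0/2$ by (G3). Consider the equation
$$Y(\hat m_t)=\hat y_t:=B_t+\int_0^t\hat m_u\,du,\qquad\hat m_0=0.$$
It has a unique continuous adapted solution for as long as $\hat m_t$ stays in a compact subset of $\{|m|<1,\ Q(m)\succ0\}$.

**Proposition 8.** *For every $T$ there are $\ell,r,c>0$ and a stopping time $\tau$ with $\mathbf P(\tau\le T)\le e^{-cN}$ such that the following holds for $t\le\tau$. The solution exists, the ball $\mathbb B_t=\{|m-\hat m_t|\le r\}$ lies in the open unit ball, and*
$$|Y(m)-Y(m')|\ge\ell\,|m-m'|\qquad(m,m'\in\mathbb B_t).\tag{5.1}$$

*Proof.* Define $\bar q$ by $(1-\bar q)^{-1}=2+T/c_0^2$. Choose $h=T/n$ so small that, within $\{|m|^2\le\bar q\}$,
$$|m-m'|^2\le2h/c_0^2\quad\Longrightarrow\quad\|Q(m)-Q(m')\|\le c_0/8 .$$
Put $\ell_j=2^{-j}c_0/4$, $\ell=\ell_n/4$ and $Q_t=Q(\hat m_t)$. Let $\tau$ be the first time at which $|\hat m_t|^2=\bar q$ or $\lambda_{\min}(Q_t)=2\ell$. For $t\le\tau$ and small $r$, we have $Q\succeq\ell$ on $\mathbb B_t$, which gives (5.1). It remains to bound $\mathbf P(\tau\le T)$.

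For $t\le\tau$, the map $Y$ has a regular local inverse $M$ on a ball of fixed radius about $\hat y_t$. By (2.5), the regular function $\operatorname{tr}DM+|M|^2-1$ is $o(1)$ on this ball. By finite differences, its first two derivatives at the center are also $o(1)$. Since $DM$ is symmetric, this says
$$\tfrac12\Delta M+DM[M]=o(1),\qquad\tfrac12\Delta DM+D^2M[M,\cdot]+(DM)^2=o(1).$$
Itô's formula therefore gives
$$d\hat m_t=Q_t^{-1}dB_t+o(1)\,dt,\qquad dQ_t^{-1}=D^2M[dB_t,\cdot]-Q_t^{-2}dt+o(1)\,dt.\tag{5.2}$$
The martingale part of a regular scalar function of $\hat m_t$ has quadratic variation $O(1/N)$. So it exceeds any fixed tolerance with probability at most $e^{-cN}$. The statements below hold up to $\tau\wedge T$, outside such events.

By (2.5), $\operatorname{tr}Q_t^{-2}\le c_0^{-2}(1-|\hat m_t|^2)^2+o(1)$. Hence $(1-|\hat m_t|^2)^{-1}\le\frac32+T/c_0^2$. Likewise $|\hat m_t-\hat m_{jh}|^2\le2h/c_0^2$ for $t\in[jh,(j+1)h]$.

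Suppose inductively that $Q_{jh}\succeq\ell_j$. Let $E$ be the span of its eigenvectors with eigenvalue below $c_0/2$. By (2.5), $\dim E=o(N)$, so the unit sphere of $E$ has a $\frac14$-net of size $e^{o(N)}$. By (5.2) and a union bound,
$$\langle e,Q_t^{-1}e\rangle\le\frac3{2\ell_j}\qquad\text{for all unit }e\in E,\quad t\in[jh,(j+1)h].$$
Let $w$ be a unit eigenvector of $Q_t$ with eigenvalue $\ell'\le c_0/4$. Then $|(Q_{jh}-\ell')w|\le c_0/8$, so the component of $w$ orthogonal to $E$ has norm at most $\frac12$. The normalized projection $e$ of $w$ onto $E$ therefore satisfies $\langle e,Q_t^{-1}e\rangle\ge3/(4\ell')$. Hence $\ell'\ge\ell_{j+1}$, which completes the induction. Neither stopping condition is reached by time $T$. ∎

### 5.2 Every measure of small Fisher information follows the branch

For each $\nu$, let $y^\nu$ be the strong solution of
$$dy_t=m(\nu_{y_t})\,dt+dB_t,\qquad y_0=0,$$
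always driven by the same $B$, with filtration $\mathcal F_t$. We use the standard description of this process (Eldan, 2013; El Alaoui and Montanari, 2022):

- the limit $\sigma^\nu=\lim_{t\to\infty} y_t/t$ has law $\nu$;
- $y_t-t\sigma^\nu$ is a Brownian motion independent of $\sigma^\nu$;
- the law of $\sigma^\nu$ given $\mathcal F_t$ is $\nu_{y_t}$.

In particular $I_t=I(\nu_{y_t}|\pi_{y_t})=\nu_{y_t}(\|\nabla_S\log\frac{d\nu}{d\pi}\|^2)$ is a martingale. Put
$$\mathsf e=I(\nu|\pi)/N+N^{-2}.$$

**Proposition 9.** *(a) For every $\delta>0$, $\ \mathbf P(|\sigma^\nu-\sigma^\pi|>\delta)\le C_\delta\,\mathsf e$.*

*(b) For every $T$ there are $K,\chi,\delta_0,c>0$ and $\varepsilon_N\to0$ with the following property. For each $t\le T$, with probability at least $1-e^{-cN}$, the field $y=y^\pi_t$ is* stable*, meaning that*
$$|y|\le K,\qquad|m(\pi_{y+w})-m(\pi_y)|\le\chi|w|+\varepsilon_N\quad\text{for all }|w|\le\delta_0.\tag{5.3}$$

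*Proof.* Fix $T$, take $\ell,r,\tau$ from Proposition 8, and let $K=T+2\sqrt T+2$. Choose $s$ so large that $\omega=\omega(s)$ satisfies
$$\omega\le r/4,\qquad2\omega e^{T/\ell}<\min(1,\ell r/4).$$
By (G4), we may also require that $|m|^2\le q_K$ and $|Y(m)|\le\omega$ imply $|m|<r$.

Write $y_t=y^\nu_t$ and $v_t=V_s(\sigma^\nu,y_t)$. Let $G$ be the event that, for all $t\le T$, we have $|y_t|<K-1$ and (4.5) holds at $(\sigma^\nu,y_t)$ with $s'=s$.

To bound $\mathbf P(G^c)$, apply Lemma 6 to $\nu_{y_t}$ at the points of a fine fixed grid of times. Each $\mathsf dU_i$ is Lipschitz in $y$. Outside probability $e^{-cN}$, the path $y$ moves by at most $h+2\sqrt h$ on each grid interval of length $h$. Proposition 7 thus gives $\mathbf P(G^c)\le C\mathsf e$, and $\mathbf P(G^c)\le e^{-cN}$ when $\nu=\pi$.

Let $\tau'$ be the first time at which $t=\tau\wedge T$, or $|y_t|=K-1$, or $|y_t-\hat y_t|=\ell r/4$. On $G$, the continuous curve $v_t$ starts in the interior of $\mathbb B_0$. While it lies in $\mathbb B_t$ and $t\le\tau'$, (5.1) gives
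$$|v_t-\hat m_t|\le\ell^{-1}(\omega+|y_t-\hat y_t|)\le r/2.\tag{5.4}$$
So it never reaches the boundary, and (5.4) holds on $G$ for all $t\le\tau'$.

Condition on $\mathcal F_t$ and use (4.4). For $t\le\tau'$,
$$|m(\nu_{y_t})-\hat m_t|\le\ell^{-1}(\omega+|y_t-\hat y_t|)+C_s\big(\mathbf P(G^c|\mathcal F_t)+\sqrt{I_t/N}+N^{-1}\big).$$
By Doob's inequality, the last term stays below $\omega/\ell$ outside probability $C\mathsf e$. The left side is $|\frac d{dt}(y_t-\hat y_t)|$, so Grönwall's inequality gives $|y_t-\hat y_t|\le2\omega e^{T/\ell}$. Hence $\tau'=T$ and $|y_T-\hat y_T|\le1$, outside probability $C\mathsf e$. For $\nu=\pi$ the exceptional probability is $e^{-cN}$.

*(a)* Outside probability $e^{-cN}$ we have $|\sigma^\nu-y^\nu_T/T|\le2/\sqrt T$, and likewise for $\pi$. So $|\sigma^\nu-\sigma^\pi|\le2/T+4/\sqrt T$ outside probability $C\mathsf e$. Take $T$ large.

*(b)* Let $y=y^\pi_t$. By (5.4) and Markov's inequality there is $c_1>0$ such that, outside probability $e^{-cN}$,
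$$\pi_y\big(|V_s(\cdot,y)-\hat m_t|>r/2\big)\le e^{-c_1N}.$$
We have $d\pi_{y+w}/d\pi_y\le e^{2N|w|}$, and $V_s$ is Lipschitz in $y$. So if $\delta_0$ is small and $|w|\le\delta_0$, then $|V_s(x,y+w)-\hat m_t|\le3r/4$ with $\pi_{y+w}$-probability $1-o(1)$.

Fix $s'\ge s$, and apply Lemma 6 and Proposition 7 under $\pi_{y+w}$. With probability $1-o(1)$, the point $V_{s'}(x,y+w)$ lies in $\mathbb B_t$ and solves $Y=y+w$ up to $\omega(s')$. Compare with the case $w=0$ using (5.1), and average using (4.4). This gives
$$|m(\pi_{y+w})-m(\pi_y)|\le\ell^{-1}(|w|+2\omega(s'))+o(1).$$
Since $s'$ is arbitrary, (5.3) holds with $\chi=1/\ell$. ∎

## 6. A self-bounding coupling: proof of Theorem 2

The error in (5.3) is $o(\sqrt N)$ in Euclidean norm, which is far too large to give a spectral gap. The next lemma replaces it by a small multiple of a transport distance. It is essential that the coefficient of $\|y'-y\|$ does not depend on $\varepsilon$.

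**Lemma 10.** *Fix the constants in (5.3). For every $\varepsilon>0$ there are $\delta,C>0$ such that, for every stable $y$, every $y'$ and every $\rho$ with $\mathcal W(\rho,\pi_y)\le\delta\sqrt N$,*
$$\|m(\rho)-m(\pi_y)\|\le(\chi+1)\|y'-y\|+\varepsilon\,\mathcal W(\rho,\pi_y)+C\sqrt{I(\rho|\pi_{y'})+N^{-1}} .$$

*Proof.* Fix $s>4\chi/\varepsilon^2$. Constants below may depend on $s$. Write $L$, $P_u$ and $\mathcal E$ for the generator, semigroup and Dirichlet form of $\pi_y$. For $\|v\|=1$ put
$$g_u=v\cdot V_u(\cdot,y),\qquad\psi=\int_0^sg_u\,du.$$
Each of $g_u$, $\psi$ and $L\psi$ is $\sqrt N$ times a regular function. For any such function $f$, the gradient $\nabla_Sf$ is bounded and $O(N^{-1/2})$-Lipschitz in $\|\cdot\|$. Also $\pi_y((Lf)^2)=-\mathcal E(f,Lf)\le C$. By (4.1), $(\partial_u-L)g_u=O(N^{-1/2})$, so
$$g_0=g_s-L\psi+O(N^{-1/2})\quad\text{on }S_N.\tag{6.1}$$

*Step 1: spectral comparison.* By Duhamel's formula, $e_u=g_u-P_ug_0$ is uniformly $O(N^{-1/2})$. Also $Le_u$ is bounded in $L^2(\pi_y)$. Hence $\mathcal E(e_u)=-\pi_y(e_uLe_u)=o(1)$.

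Define a symmetric matrix $R$, with $0\preceq R\preceq s$, by
$$w\cdot Rv=\pi_y\big[(w\cdot x)(1-P_s)(v\cdot x)\big]=\int_0^s\mathcal E(w\cdot x,P_ug_0)\,du.$$
For $a\ge0$ we have $sae^{-2sa}\le1-e^{-sa}$ and $(1-e^{-sa})^2\le1-e^{-sa}$. The spectral theorem therefore gives
$$\|\pi_y(\nabla_S\psi)-Rv\|=o(1),\qquad\mathcal E(g_s)\le\frac{v\cdot Rv}s+o(1),\qquad\pi_y((L\psi)^2)\le v\cdot Rv+o(1).\tag{6.2}$$

*Step 2: $\|R\|\le\chi+o(1)$.* Let $\Phi_\theta$ be the flow of $\nabla_S\psi$. Its Jacobian with respect to $\pi_y$ is $\exp\int_0^\theta L\psi\circ\Phi_u\,du$. A change of variables and Jensen's inequality give
$$\log\pi_y(e^{\theta g_0})\ge\theta\,\pi_y(g_0\circ\Phi_\theta)+\int_0^\theta\pi_y(L\psi\circ\Phi_u)\,du.$$
For $f\in\{g_0,L\psi\}$ we have $f\circ\Phi_u=f+u\nabla_Sf\cdot\nabla_S\psi+O(u^2N^{-1/2})$. Taking $\theta=a\sqrt N$ with $0<a\le\delta_0$, and using (6.2), we get
$$\log\pi_y(e^{\theta g_0})-\theta\pi_y(g_0)\ge\theta^2\Big(\mathcal E(g_0,\psi)-\tfrac12\pi_y((L\psi)^2)-Ca\Big)\ge\theta^2\Big(\frac{v\cdot Rv}2-Ca-o(1)\Big).$$
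The left side equals $\int_0^\theta v\cdot(m(\pi_{y+uv})-m(\pi_y))\,du$. By (5.3), this is at most $\chi\theta^2/2+o(N)$. Let $N\to\infty$ and then $a\to0$. All bounds are uniform in $v$, so the claim follows.

*Step 3: comparison of barycenters.* Integrate (6.1) against $\rho-\pi_y$, and use $L=L_{y'}-(y'-y)\cdot\nabla_S$. This gives
$$v\cdot(m(\rho)-m(\pi_y))=(\rho-\pi_y)(g_s)+(y'-y)\cdot\rho(\nabla_S\psi)-\rho(L_{y'}\psi)+O(N^{-1/2}).$$
Integration by parts bounds the third term by $C\sqrt{I(\rho|\pi_{y'})}$.

For the other two terms, take an optimal coupling and write $\mathcal W=\mathcal W(\rho,\pi_y)$. Taylor's formula on the sphere, (6.2) and Step 2 give
$$|(\rho-\pi_y)(g_s)|\le\sqrt{\mathcal E(g_s)}\,\mathcal W+CN^{-1/2}\mathcal W^2\le(\varepsilon/2+C\delta)\,\mathcal W,$$
$$\|\rho(\nabla_S\psi)\|\le\|\pi_y(\nabla_S\psi)\|+C\delta\le\chi+C\delta+o(1).$$
Choose $\delta$ small and optimize over $v$. ∎

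We use two standard consequences of curvature bounds (Villani, 2009, Chapters 20–22 and 30). Let $\pi'\propto e^{U}$ on $S_N$, or on a geodesically convex cap.

- If $\operatorname{Hess}U\preceq-1$, then $\mathcal W(\cdot,\pi')^2\le I(\cdot|\pi')$.
- If $\operatorname{Hess}U\preceq C$, then the HWI inequality bounds the relative entropy by $C'(\mathcal W\sqrt I+\mathcal W^2)$, where $C'$ depends only on $C$.

**Proposition 11.** *For every $\nu$, $\ \mathcal W(\nu,\pi)^2\le C\big(I(\nu|\pi)+N^{-1}\big)=CN\mathsf e$.*

*Proof.* Put
$$\mathcal W_t=\mathcal W(\nu_{y^\nu_t},\pi_{y^\pi_t}),\qquad d(t)=\big(\mathbf E\|y^\nu_t-y^\pi_t\|^2\big)^{1/2},\qquad\mathsf D=(\mathbf E\mathcal W_T^2)^{1/2}<\infty .$$
Both measures are martingales and $\mathcal W^2$ is jointly convex. So $\mathbf E\mathcal W_t^2\le\mathsf D^2$ for $0\le t\le T$, and it suffices to bound $\mathsf D$.

*Terminal bound.* Write $y=y^\pi_T$ and $y'=y^\nu_T$. The spherical Hessian of $H+y\cdot x$ is the compression of $\nabla^2H-\langle x,\nabla H+y\rangle\mathrm{Id}$ to the tangent space. By (G1), we can fix $T\ge4$ so that this is $\preceq-1$ on the convex cap $\mathcal C=\{\langle x,y\rangle\ge T/2\}$.

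Outside probability $e^{-cN}$, we have $\langle\sigma^\pi,y\rangle\ge T-1$ and $|y|\le2T$. If also $|\sigma^\nu-\sigma^\pi|\le\frac18$, then both points lie in $\mathcal C$. By Proposition 9(a), the quantity $p=\nu_{y'}(\mathcal C^c)+\pi_y(\mathcal C^c)$ satisfies $\mathbf Ep\le C\mathsf e$.

Suppose $p\le\frac12$. Conditioning on $\mathcal C$ moves each measure by at most $2\sqrt{Np}$ in $\mathcal W$. The conditioned measures have relative Fisher information at most $2(\sqrt{I_T}+\|y'-y\|)^2$. Hence
$$\mathcal W_T\le2\|y'-y\|+2\sqrt{I_T}+4\sqrt{Np}.$$
This bound is trivial when $p>\frac12$. Therefore
$$\mathsf D\le2d(T)+C\sqrt{N\mathsf e}.\tag{6.3}$$

*Growth bound.* Take $\chi$ from Proposition 9(b). Choose $\varepsilon$ with $4\varepsilon Te^{(\chi+1)T}=1$, and take $\delta$ from Lemma 10.

Since $\mathcal W_t^2\le\mathbf E[\|\sigma^\nu-\sigma^\pi\|^2\mid\mathcal F_t]$, Proposition 9(a) and Markov's inequality give $\mathbf P(\mathcal W_t>\delta\sqrt N)\le C\mathsf e$. So at each time $t\le T$, Lemma 10 applies outside probability $C\mathsf e$. On the exceptional event the barycenters differ by at most $2\sqrt N$. Thus
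$$\big(\mathbf E\|m(\nu_{y^\nu_t})-m(\pi_{y^\pi_t})\|^2\big)^{1/2}\le(\chi+1)d(t)+\varepsilon\mathsf D+C\sqrt{N\mathsf e}.$$
The difference of barycenters is the time derivative of $y^\nu_t-y^\pi_t$. Grönwall's inequality gives
$$d(T)\le Te^{(\chi+1)T}\big(\varepsilon\mathsf D+C\sqrt{N\mathsf e}\big)=\mathsf D/4+C'\sqrt{N\mathsf e}.$$
Insert this into (6.3) and absorb $\mathsf D/2$. ∎

**Proof of Theorem 2.** Proposition 11 and the HWI inequality give
$$\operatorname{Ent}_\pi f^2\le C\mathcal E(f)+CN^{-1}\pi(f^2).\tag{6.4}$$
This holds first for smooth positive $f$, and then for Lipschitz $f$ by approximation.

If $\pi(f\ne0)\le\frac12$, Jensen's inequality gives $\operatorname{Ent}_\pi f^2\ge\pi(f^2)\log2$. For large $N$, (6.4) then gives $\pi(f^2)\le C\mathcal E(f)$. Applying this to the positive and negative parts of a function minus its median proves $\operatorname{Var}_\pi f\le C\mathcal E(f)$.

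Finally, Rothaus's lemma (Bakry, Gentil and Ledoux, 2014, Section 5.1) states that
$$\operatorname{Ent}_\pi f^2\le\operatorname{Ent}_\pi(f-\pi f)^2+2\operatorname{Var}_\pi f.$$
Together with (6.4), this gives $\operatorname{Ent}_\pi f^2\le C\mathcal E(f)$ on $\mathcal G_N$. ∎

## 7. Wells of largest shift: proof of Theorem 3

We use the spherical free energy theorem (Talagrand, 2006; Chen, 2013). For a mixture $\vartheta$ at inverse temperature one, the free energy with respect to normalized surface measure converges in probability to a constant. The constant equals $\vartheta(1)/2$ if $\vartheta(x)+x+\log(1-x)\le0$ on $[0,1)$. Let $F$ be the limit for $\zeta$, and let $Z(A)$ be the integral of $e^H$ over $A$.

Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta\,\mathrm{Id})$. The following lemma is proved in Appendix B.

**Lemma 12 (Second moment at fixed shift).** *Let $\xi$ not be purely quadratic, and let $q\in(0,1)$. Let $\mathcal Z$ be the average of $\varphi_\eta(\nabla H(m)-\mu_*(q)m)$ over the sphere $|m|^2=q$. Then*
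$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}\frac1N\log\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}=0.$$

**Proof of Theorem 3.** *Step 1: positivity.* Since $\beta>\beta_*$, some $q$ has $z(q)>z_*(\kappa(q))$. If $z$ exceeds one somewhere on $[q,1)$, replace $q$ by the largest solution of $z(q)=1$. The strict inequality persists because $z_*<1$.

Now $\mu(q)=\sqrt{\zeta''(q)}\,(z(q)^{1/2}+z(q)^{-1/2})$, and $z_*<z(q)\le1$. Differentiation gives
$$\phi_q'(q)=\mu_*(q)-\mu(q)>0.$$
Hence $\mathcal B_\xi(\beta)>0$.

*Step 2: planting a well.* Fix an admissible pair $(q,\theta)$ and a point $m$ with $|m|^2=q$. Let $\mathbb P_m$ be the law of $H$ conditioned on $\nabla H(m)+\sqrt\eta\,g=\mu_*(q)m$, where $g$ is an independent standard Gaussian vector. For a rotation-invariant event $E$,
$$\mathbb P_m(E)^2=\Big(\frac{\mathbb E[\mathcal Z1_E]}{\mathbb E\mathcal Z}\Big)^2\le\mathbb P(E)\,\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}.\tag{7.1}$$

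Write $\sigma\in S_N$ as $\sigma=(t/q)m+\sigma_\perp$, where $t=\langle\sigma,m\rangle$. We have $\mathbb E[H(\sigma)\nabla H(m)]=\zeta'(t)\sigma$. Gaussian regression gives two facts under $\mathbb P_m$. First, uniformly in $t$,
$$\frac1NH\Big(\frac tqm\Big)\longrightarrow\frac{\mu_*(q)\,t\zeta'(t)}{\zeta'(q)+q\zeta''(q)+\eta}\quad\text{in probability}.$$
Second, on the slice with given $t$, the field $H(\sigma)-H(tm/q)$ is centered, with covariance
$$N\Big[\zeta\Big(\frac{t^2}q+\langle\sigma_\perp,\sigma'_\perp\rangle\Big)-\zeta\Big(\frac{t^2}q\Big)-\frac{\zeta'(t)^2}{\zeta'(q)+\eta}\langle\sigma_\perp,\sigma_\perp'\rangle\Big].\tag{7.2}$$
The volume of this slice has exponential rate $\frac12\log(1-t^2/q)$.

*Step 3: the bottleneck.* Fix $\varepsilon>0$. Take $\theta'\in(\theta,q)$ close to $\theta$, and take $\eta$ small. The following hold with $\mathbb P_m$-probability tending to one.

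(i) $Z(S_N)\le e^{N(F+\varepsilon)}$, and $H$ is $C\sqrt N$-Lipschitz. Under $\mathbb P$ these fail with exponentially small probability, so (7.1) applies.

(ii) $Z(|t|\le\theta)\ge e^{N(F-\varepsilon)}$. Since $\zeta'(0)=0$, the slice $t=0$ has its unconditioned law. The Lipschitz bound lets us thicken it to a band.

(iii) $Z(\theta\le t\le\theta')\le e^{N(\phi_q(\theta)+\varepsilon)}$. This follows from (7.2) and Markov's inequality.

(iv) $Z(t\ge\theta')\ge e^{N(\phi_q(q)-\varepsilon)}$. To see this, consider the slice $t=q$. Up to a linear term of size $O(\sqrt\eta N)$, the field (7.2) is the spherical model with mixture
$$\vartheta(x)=\zeta(q+(1-q)x)-\zeta(q)-(1-q)\zeta'(q)x.$$
We have $(1-x)^2\vartheta''(x)=z(q+(1-q)x)\le1$. Integrating twice gives $\vartheta(x)\le-x-\log(1-x)$. So the slice has free energy $\vartheta(1)/2$, and we thicken it as in (ii).

Let $f$ be a fixed smooth function of $t$, equal to zero for $t\le\theta$ and one for $t\ge\theta'$. Since $\operatorname{Var}_\pi f\ge\pi(f=0)\,\pi(f=1)$, statements (i)–(iv) give
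$$\gamma_{N,\beta}\le C\exp\{-N(\phi_q(q)-\phi_q(\theta)-4\varepsilon)\}.\tag{7.3}$$
For even $\xi$, the function $f(|t|)$ gives the same bound for the even gap.

*Step 4: removing the planting.* The event (7.3) is rotation-invariant and does not involve $\eta$. By (7.1) and Lemma 12, it has $\mathbb P$-probability at least $e^{-o(N)}$.

Replacing $H$ by $H'$ changes the logarithm of either gap by at most $2\sup|H-H'|$. So that logarithm is $C\sqrt N$-Lipschitz in the couplings. It deviates from its mean by $\varepsilon N$ with probability at most $2e^{-c\varepsilon^2N}$. Hence (7.3), with $6\varepsilon$ in place of $4\varepsilon$, holds with probability tending to one. ∎

## 8. Discussion and limitations

**What is determined.** For non-quadratic finite mixtures without external field, the relaxation time is either bounded or exponential at every $\beta\ne\beta_*$. Parity, threshold separation and the type of replica symmetry breaking play no role in this dichotomy. The slow mode of Badiei Khuzani (2026) is odd under $\sigma\mapsto-\sigma$, and Theorem 3 shows that for even mixtures the even sector becomes slow at the same temperature. This is a worst-case statement, and it does not imply aging from a uniform start.

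**Open problems.** We do not know the order of the gap at $\beta_*$, or its exact exponent above $\beta_*$. The constant in Theorem 2 comes from a compactness argument and is not explicit. An external field would need a new argument, because both proofs use $\xi'(0)=0$.

## Appendix A. Typical disorder: proof of Proposition 1

It suffices to prove each assertion, at each fixed tolerance, with probability tending to one. A diagonal intersection then defines $\mathcal G_N$.

*(G1) and (G3).* A net argument bounds the injective norm of each coupling tensor by $C\sqrt N$, outside probability $e^{-cN}$. Call this convex event $\Omega$. It implies (G1). Assertion (G3) is the convergence of the GOE norm.

*(G2).* Fix $x_0,\dots,x_n$, and let $\Xi$ be the difference of the two sides. On $\Omega$, compressing the $A_i$ to the orthogonal complement of these points changes $\Xi$ by $O(1/N)$. The compressed matrices are jointly GOE with covariances $\zeta''(\langle x_i,x_j\rangle)$. So they are bounded linear combinations of $n+1$ independent GOE matrices.

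Independent GOE matrices converge in mixed moments, in probability, to free semicircular variables (Anderson, Guionnet and Zeitouni, 2010, Section 5.4). The identity in (G2) is the moment recursion of a semicircular family. Hence $\Xi\to0$ in probability, uniformly in the choice of fixed points.

The map from the couplings to $A_i$ is $O(N^{-1/2})$-Lipschitz into Frobenius norm. So $\Xi$ is $O(1/N)$-Lipschitz on $\Omega$. Extend it with the same constant and apply Gaussian concentration about the median. This gives $\mathbb P(\Omega,\,|\Xi|>\varepsilon)\le2e^{-c\varepsilon^2N^2}$ for large $N$. On $\Omega$, $\Xi$ is also Lipschitz in the points. A union bound over a net of size $e^{O(N)}$ proves (G2).

*(G4).* Let $\Lambda(q)=z(q)/2-\log(1-q)$, and put
$$\mathcal N=\int_{q_1/2\le|m|^2\le(1+q_2)/2}\varphi_{\eta^2}(Y(m))\,e^{N\Lambda(|m|^2)}\,dm.$$
For $|m|^2=q$, the vector $Y(m)$ is Gaussian with mean $\mu(q)m$ and covariance $\zeta'(q)\mathrm{Id}+\zeta''(q)mm^\top/N$. As $N\to\infty$ and then $\eta\to0$, the quantity $\frac1N\log\mathbb E\mathcal N$ therefore tends to the maximum, over the range of $q$, of
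$$\frac12+\frac12\log\frac q{\zeta'(q)}-\frac{q\mu(q)^2}{2(\zeta'(q)+q\zeta''(q))}+\Lambda(q)=\Sigma(\kappa(q),z(q)).$$
This maximum is negative because $\beta<\beta_*$. So there is $c>0$, independent of small $\eta$, such that $\mathcal N\le e^{-cN}$ with probability tending to one.

Now assume (G1) and (G2). Suppose that $q_1\le|m_0|^2\le q_2$ and $|Y(m_0)|\le\eta^2$. Let $\widetilde Q$ be $Q(m_0)$ with all eigenvalues below $c_0/2$ raised to $c_0/2$. By (2.5), $\widetilde Q-Q(m_0)$ has rank $o(N)$, and $\log\det\widetilde Q=N\Lambda(|m_0|^2)+o(N)$.

Substitute $m=m_0+\eta\widetilde Q^{-1}g$ in $\mathcal N$. Restrict to the set where $|g|\le2$ and $|Q(m_0)\widetilde Q^{-1}g-g|\le\eta$. This set has standard Gaussian measure $1-o(1)$. On it, $|Y(m)/\eta-g|\le C\eta$ and $|\Lambda(|m|^2)-\Lambda(|m_0|^2)|\le C\eta$. Thus $\mathcal N\ge e^{-C\eta N-o(N)}$, which contradicts the upper bound when $C\eta<c$. ∎

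## Appendix B. The second moment: proof of Lemma 12

Notation in this appendix is local. Write $m=\sqrt q\,x$, $m'=\sqrt q\,x'$ and $r=\langle x,x'\rangle$. Put $a=\zeta'(q)+\eta$, and
$$\varrho(r)=\frac{\zeta'(qr)}a,\qquad\kappa=\varrho'(1),\qquad\Lambda=\frac{q\mu_*(q)^2}a,$$
$$A=\frac{1-r\varrho}{1-r^2},\qquad B=\frac{r-\varrho}{1-r^2},\qquad G=A^2-B^2=\frac{1-\varrho^2}{1-r^2},\qquad S=A-\frac{B^2}{A+\varrho'}.$$

*Step 1: reduction to one variable.* The kernel $r$ is positive semidefinite, and $r+\eta\le(1+\eta)1_{\{r>-\eta\}}$. So $\mathcal Z^2$ is at most $1+1/\eta$ times the contribution of the pairs with $r>-\eta$.

The one-point and two-point expectations are the densities of the gradients plus independent $\mathcal N(0,\eta\,\mathrm{Id})$ noise, evaluated at $\mu_*m$ and $\mu_*m'$. The one-point density has exponential rate
$$-\tfrac12\log(2\pi a)-\frac{\Lambda}{2(\kappa+1)}.$$
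In the two-point density, the coordinates orthogonal to $x,x'$ contribute the rate $-\log(2\pi a)-\frac12\log(1-\varrho^2)$.

To bound the remaining four-dimensional factor, choose $u$ in the span of $x,x'$ with $\langle u,x\rangle=1$ and $\langle u,x'\rangle=v$. Define $u'$ symmetrically. Pair the two noisy gradients with $u$ and $u'$, and add. The resulting variable must take the value $2N\sqrt q\,\mu_*$, and its variance is
$$2Na\big[\kappa+A(1+v^2)-2Bv+\varrho'v^2\big].$$
The bracket has minimum $\kappa+S$ over $v$. The four-dimensional covariance is at least $\eta\,\mathrm{Id}$, so this factor is at most $C_\eta e^{-N\Lambda/(\kappa+S)}$.

The overlap density has rate $\frac12\log(1-r^2)$. Altogether,
$$\limsup_N\frac1N\log\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le\sup_{-\eta<r<1}\Psi,\qquad\Psi=\Lambda\Big(\frac1{\kappa+1}-\frac1{\kappa+S}\Big)-\frac12\log G.$$
It remains to show that $\limsup\Psi\le0$ along any sequence with $\eta\to0$ and $r\to r_0\in[0,1]$. In the limit, $\kappa=\kappa(q)>1$ and $\Lambda=\kappa(1+z_*)^2/z_*$.

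*Step 2: the case $r_0=1$.* Here $\varrho'\to\kappa$ and $A-B=\frac{1+\varrho}{1+r}\to1$. Also $A+B=\frac{1-\varrho}{1-r}$ has lower limit at least $\kappa$. If $G\to\infty$, then $\Psi\to-\infty$. Otherwise $G$ has a subsequential limit in $[\kappa,\infty)$, with $A\to(G+1)/2$, and
$$\Psi\to\frac\Lambda2\Big(\frac1{\kappa+1}-\frac1{\kappa+G}\Big)-\frac12\log G.$$
On $[\kappa,\infty)$ this function of $G$ is maximal at $G=\kappa/z_*$, where it equals $-\Sigma(\kappa,z_*)=0$. This settles the case. Evaluating at $G=\kappa$ also gives
$$\frac\Lambda{\kappa+1}\le\frac{2\kappa\log\kappa}{\kappa-1}.\tag{B.1}$$

*Step 3: the case $r_0<1$.* By continuity we may set $\eta=0$ and $r=r_0$. Then $\varrho$ is a polynomial with nonnegative coefficients, with $\varrho(0)=0$ and $\varrho(1)=1$. So it maps the unit disc into itself, and $0\le\varrho\le r$. Hence $A\ge1$ and $B\ge0$. The Schwarz–Pick lemma and Julia's lemma give, respectively,
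$$0\le\varrho'\le G,\qquad\frac{A+B}{A-B}=\frac{(1-\varrho)(1+r)}{(1+\varrho)(1-r)}\le\kappa.$$
The last ratio is at least one, and $A-B\le1$. It follows that $1\le G\le\kappa$ and
$$2A\sqrt{\kappa G}\le G(\kappa+1).\tag{B.2}$$

We claim that
$$4\sqrt{\kappa G}\,(\varrho+r\varrho')\le(r+\varrho)\big[A(\kappa+\varrho')+G+\kappa\varrho'\big].\tag{B.3}$$
Both sides are affine in $\varrho'$, so it suffices to check the values $\varrho'=0$ and $\varrho'=G$.

- At $\varrho'=0$, the right side is at least $2\varrho(\kappa+G)\ge4\varrho\sqrt{\kappa G}$.
- At $\varrho'=G$, use $\varrho+rG=(r+\varrho)A$. The claim reduces to $4A\sqrt{\kappa G}\le A(\kappa+G)+G(\kappa+1)$, which follows from (B.2).

Since $A-1=rB$ and $G-A=\varrho B$, inequality (B.3) gives
$$\frac{S-1}{\kappa+S}=\frac{B(\varrho+r\varrho')}{A(\kappa+\varrho')+G+\kappa\varrho'}\le\frac{G-1}{4\sqrt{\kappa G}}.$$
Combining this with (B.1),
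$$\Psi\le\frac{G-1}{2\sqrt G}\cdot\frac{\sqrt\kappa\log\kappa}{\kappa-1}-\frac12\log G\le0.$$
The last step holds because $\sqrt x\log x/(x-1)$ decreases on $(1,\infty)$ and $G\le\kappa$. ∎

## References

- Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Auffinger, A. and Ben Arous, G. (2013). Complexity of random smooth functions on the high-dimensional sphere. *Ann. Probab.* 41.
- Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66.
- Badiei Khuzani, M. (2026). Spectral gap bounds for Langevin dynamics in mixed spherical spin glasses. arXiv:2609.15157.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Barrat, A., Burioni, R. and Mézard, M. (1996). Dynamics within metastable states in a mean-field spin glass. *J. Phys. A* 29.
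- Belius, D. and Schmidt, M. (2022). Complexity of local maxima of given radial derivative for mixed $p$-spin Hamiltonians. Preprint.
- Ben Arous, G., Dembo, A. and Guionnet, A. (2006). Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields* 136.
- Ben Arous, G. and Jagannath, A. (2018). Spectral gap estimates in mean field spin glasses. *Comm. Math. Phys.* 361.
- Ben Arous, G. and Jagannath, A. (2024). Shattering versus metastability in spin glasses. *Comm. Pure Appl. Math.* 77; arXiv:2104.08299.
- Biroli, G. (1999). Dynamical TAP approach to mean field glassy systems. *J. Phys. A* 32.
- Chen, W.-K. (2013). The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models. *Electron. J. Probab.* 18.
- Crisanti, A., Horner, H. and Sommers, H.-J. (1993). The spherical $p$-spin interaction spin-glass model: the dynamics. *Z. Phys. B* 92.
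- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.
- El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- Franz, S. and Parisi, G. (1995). Recipes for metastable states in spin glasses. *J. Physique I* 5.
- Gheissari, R. and Jagannath, A. (2019). On the spectral gap of spherical spin glass dynamics. *Ann. Inst. H. Poincaré Probab. Statist.* 55.
- Guionnet, A. and Mazza, C. (2005). Long time behaviour of the solution to non-linear Kraichnan equations. *Probab. Theory Related Fields* 131.
- Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. X. (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*.
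- Huang, B., Montanari, A. and Pham, H. T. (2024). Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.
- Huang, B. and Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. Preprint.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.
- Sellke, M. (2025). Exponentially slow mixing of the low temperature SK model. Preprint.
- Subag, E. (2017). The geometry of the Gibbs measure of pure spherical spin glasses. *Invent. Math.* 210.
- Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74.
- Talagrand, M. (2006). Free energy of the spherical mean field model. *Probab. Theory Related Fields* 134.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
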